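# How Many Nested Families of Confidence Sets Does a Distributionally Robust MDP Need?

Claude

*Autonomous unpublished manuscript*

In the distributionally robust Markov decision process of Xu and Mannor, the parameters of a state are described by one nested family of convex sets, each with a lower bound on its probability. We ask whether more layers, or more families, can remove the conservatism of this model. Let the parameters have dimension $d$, and let all the probability bounds be true. If the true distribution has a density bounded away from zero on some ball, then with $k\le d$ families the uncertainty set of the equivalent robust MDP contains a $(d-k+1)$-dimensional ball. Its radius depends neither on the sets nor on the number of layers. Hence $d+1$ families are necessary to shrink the uncertainty set to the true mean, and they are also sufficient. If the density is log-concave, $k$ families of $n$ layers leave an uncertainty set of probability at least $1/(en^{k-1})$. The density assumption of the first result cannot be weakened to absolute continuity: once the uniform distribution on a simplex is conditioned on a suitable compact set of probability arbitrarily close to one, two families suffice in every dimension.

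*Key words:* Markov decision process, distributional robustness, confidence sets, lower bounds, convex geometry.

*MSC Subject Classification:* Primary: 90C40; Secondary: 90C47, 52A40

**1. Introduction.** A robust Markov decision process (MDP) evaluates a strategy at the worst parameters in a given set (Nilim and El Ghaoui [14], Iyengar [9]). When that set is a confidence region, the evaluation can be very pessimistic. Xu and Mannor [20] proposed to use instead a nested family of convex confidence sets, with one confidence level for each layer. They showed that the resulting distributionally robust MDP is a robust MDP whose uncertainty set is a weighted Minkowski average of the layers. They motivated the model partly as an approximation of an unknown parameter distribution that can be refined by adding layers.

Later work enlarged the class of tractable models. Yu and Xu [21] brought the ambiguity sets of Wiesemann, Kuhn and Sim [19] to MDPs, allowing moment conditions and disjoint confidence sets. Chen, Yu and Haskell [3] added statistical distances. Recent negative results concern computation and dynamic programming when parameters are held fixed over time or are assessed through a risk measure (Li [11], Benyamine et al. [2]). Closest to our question, Gupta [8] and Petrik and Russel [15] showed that a single confidence region can be much larger than a performance guarantee requires. Those results leave open whether many layers repair the defect. We know of no earlier lower bound that holds for arbitrary convex layers, however numerous.

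In this paper we determine how far the refinement can go. We allow $k$ nested families of $n$ convex sets each, so that [20] is the case $k=1$. The modeler may know the true distribution and may choose the sets freely, provided that the stated lower bounds on their probabilities are true. For a state whose parameters have dimension $d$, we prove three results.

1. For a log-concave density, the equivalent uncertainty set has probability at least $1/(en^{k-1})$. For such densities the model of [20] is therefore always a robust MDP over confidence regions of state-wise level at least $1/e$. This constant is sharp.
2. For a density bounded away from zero on a ball, $k\le d$ families remove at most $k-1$ dimensions of uncertainty, whatever the number of layers. This is the main result. It yields the exact number of families needed to evaluate any prescribed bounded collection of Bellman backups with vanishing error.
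3. In every dimension there is a distribution with bounded density, arbitrarily close in total variation to the uniform distribution on a simplex, that two families determine to any accuracy.

For families of parallel half-spaces, the second result is linear algebra. For general convex sets it is not a dimension count, since two families can cut space into arbitrarily many small cells. The third result shows that they can do so on almost all of the probability mass. A proof of the second result must therefore control the exceptional mass at every scale.

Section 2 sets up the model. Sections 3 and 4 prove the two lower bounds and derive the resulting loss of reward in an MDP. Section 5 constructs the example, and Section 6 discusses the scope of the results.

**2. Preliminaries.** Fix a state. Its vector of transition probabilities and rewards ranges over an affine space of dimension $d\ge1$, which we identify with $\mathbb R^d$. The vector lies in a compact convex set $\Omega$ and has true distribution $\nu$, with mean $\bar x$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for outer Lebesgue measure.

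**Definition 2.1** *A $(k,n)$-description consists of compact convex sets and levels*
$$\mathcal P_j^1\subseteq\cdots\subseteq\mathcal P_j^n=\Omega,\qquad 0\le\lambda_j^1\le\cdots\le\lambda_j^n=1,\qquad j=1,\dots,k.$$
*A distribution $\mu$ is* admissible *if $\mu(\mathcal P_j^i)\ge\lambda_j^i$ for all $i,j$. The description is* valid *if $\nu$ is admissible. Its* mean set *is*
$$\hat{\mathcal P}\triangleq\{\mathbb E_{z\sim\mu}z \mid \mu\text{ admissible}\}.$$

Families of unequal length can be padded by repeating sets. By Dilworth's theorem [4], a finite collection of sets splits into $k$ nested families exactly when it has no $k+1$ members that are pairwise incomparable under inclusion. Our results can thus be read as statements about arbitrary finite collections of convex confidence sets.

For a valid description, $\hat{\mathcal P}$ is convex and contains $\bar x$. It is compact, because a lower bound on the probability of a closed set is preserved under weak limits. For $z\in\Omega$, put
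$$\iota_j(z)\triangleq\min\{i\mid z\in\mathcal P_j^i\}.$$

We use two facts from [20]. First, suppose that the horizon is finite, each state belongs to one stage, and parameters are independent across states. Then the expected reward of a strategy equals its reward at the mean parameters [20, Lemma 3.2]; this does not use nestedness (see [21, Lemma 1]). The distributionally robust MDP is therefore the robust MDP whose uncertainty sets are the mean sets. Second, for $k=1$ and with $\lambda_1^0=0$, [20, Lemma 3.3] gives
$$\hat{\mathcal P}=\sum_{i=1}^n(\lambda_1^i-\lambda_1^{i-1})\,\mathcal P_1^i. \tag{1}$$

Once the action and the continuation values are fixed, a Bellman backup is an affine function of the parameters. If its linear part is $y$, the model underestimates its true expectation by the *gap*
$$\Gamma(y)\triangleq\max_{z\in\hat{\mathcal P}}\ y^\top(\bar x-z).$$
The gap is nonnegative, positively homogeneous and subadditive. Adding a family cannot increase it. One family is enough to control one direction.

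**Lemma 2.1** *Let $y^\top z$ range over an interval of length $R$ as $z$ ranges over $\Omega$. There is a valid $(1,n)$-description with $\Gamma(y)\le R/n$.*

PROOF. Let $M=\max_\Omega y^\top z$, and take $\mathcal P_1^i=\{z\in\Omega\mid y^\top z\ge M-iR/n\}$ with $\lambda_1^i=\nu(\mathcal P_1^i)$. Then $0\le y^\top z-(M-\iota_1(z)R/n)\le R/n$ on $\Omega$. Every admissible $\mu$ has $\mathbb E_\mu\iota_1\le\mathbb E_\nu\iota_1$, so $\mathbb E_\mu y^\top z\ge y^\top\bar x-R/n$. □

We also use two classical theorems. By Prékopa [16], if $\nu$ has a log-concave density, then
$$\nu\Big(\sum_l w_lK_l\Big)\ge\prod_l\nu(K_l)^{w_l} \tag{2}$$
for finitely many compact convex sets $K_l$ and positive weights $w_l$ summing to one. By John [10], every compact convex set in $\mathbb R^d$ contains a possibly degenerate ellipsoid whose dilation by the factor $d$ about its center contains the set.

**3. Lower bounds: a given number of layers.** This section bounds the probability of the mean set. The bound is strongest in high dimension, and for a single family it does not involve $n$.

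**Theorem 3.1** *Let $\nu$ have a log-concave density. Every valid $(k,n)$-description satisfies*
$$\nu(\hat{\mathcal P})\ge\frac1{e\,n^{k-1}}.$$
*For $k=1$, no constant larger than $1/e$ holds for all $d$ and $n$.*

PROOF. Partition $\Omega$ into at most $n^{k-1}$ cells $A$ according to the value of $(\iota_1,\dots,\iota_{k-1})$. Put
$$\sigma_{A,i}=\nu(A\cap\mathcal P_k^i),\qquad \sigma_{A,0}=0,\qquad w_{A,i}=\sigma_{A,i}-\sigma_{A,i-1}.$$
We consider only pairs with $w_{A,i}>0$. For each of them, distribute mass $w_{A,i}$ arbitrarily over $A\cap\mathcal P_k^i$. Compared with $\nu$, this leaves the laws of $\iota_1,\dots,\iota_{k-1}$ unchanged and makes $\iota_k$ stochastically no larger. The resulting distribution is admissible. Since $\hat{\mathcal P}$ is closed,
$$\hat{\mathcal P}\supseteq\sum_{A,i}w_{A,i}\,\overline{\operatorname{conv}}(A\cap\mathcal P_k^i).$$
By (2),
$$\log\nu(\hat{\mathcal P})\ge\sum_{A,i}w_{A,i}\log\sigma_{A,i}\ge\sum_A\int_0^{\nu(A)}\log u\,du=-1+\sum_A\nu(A)\log\nu(A).$$
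The last sum is at least $-(k-1)\log n$, which proves the bound.

For sharpness, let $\nu$ be uniform on a convex body $\Omega\ni0$, and take $\mathcal P_1^i=(i/n)^{1/d}\Omega$ and $\lambda_1^i=i/n$. By (1), $\nu(\hat{\mathcal P})\to(d/(d+1))^d$ as $n\to\infty$. This limit tends to $1/e$ as $d\to\infty$. □

The idea of applying a Brunn–Minkowski inequality to an average of sets appears in Vitale [18]. The constant is the one in Grünbaum's inequality for half-spaces through a centroid [7].

**4. Lower bounds: arbitrarily many layers.** For $k\ge2$, the bound of Theorem 3.1 vanishes as $n$ grows. We now show that the mean set nevertheless stays large in $d-k+1$ directions. Log-concavity is replaced by a local condition.

**Assumption 4.1** *For some $\alpha,\rho>0$, the measure $\nu$ is at least $\alpha$ times the uniform distribution on some $d$-dimensional ball of radius $\rho$.*

**Theorem 4.1** *For each $d$ there is $c_d>0$ such that, under Assumption 4.1, every valid $(k,n)$-description with $1\le k\le d$ has the following properties.*

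*(i) Every $k$-dimensional subspace $E$ contains a unit vector $y$ with $\Gamma(y)\ge c_d\alpha\rho$.*

*(ii) The mean set contains a $(d-k+1)$-dimensional ball of radius $c_d\alpha\rho/(2d)$.*

PROOF. The argument has three steps. First, small gaps yield by duality $k$ quasiconvex functions whose sum is nonnegative and has a small integral. The individual functions may be arbitrarily large. Second, from each point there is a ray along which all $k$ functions are nondecreasing and their sum becomes large. Third, a covering argument, applied to each dyadic range of the sum, shows that these two facts are incompatible. We begin with duality.

**Lemma 4.1** *For each $y$ there is a function*
$$g_y(z)=b_0+\sum_{i,j}b_j^i\,\mathbf 1[z\notin\mathcal P_j^i],\qquad b_j^i\ge0,$$
*such that $g_y(z)\ge y^\top(\bar x-z)$ on $\Omega$ and $\int g_y\,d\nu\le\Gamma(y)$.*

PROOF. Partition $\Omega$ into the nonempty cells $A$ on which $(\iota_1,\dots,\iota_k)$ is constant. Admissibility depends only on the masses $w_A$ of these cells. Hence $\Gamma(y)$ is the maximum of $\sum_Aw_A\sup_{z\in A}y^\top(\bar x-z)$ over probability vectors $w$ satisfying
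$$\sum_{A:\,A\cap\mathcal P_j^i=\emptyset}w_A\le1-\lambda_j^i\qquad\text{for all }i,j.$$
This finite linear program is feasible and bounded. An optimal dual solution gives a majorant $g_y$ of the stated form with $b_0+\sum b_j^i(1-\lambda_j^i)=\Gamma(y)$. Validity gives the bound on its integral. □

The next three lemmas take place in $\mathbb R^k$. We write $B$ for the closed unit ball, and $C$ for constants that depend only on $k$. For a compact convex set $K$ and $m\in K$, the *depth* of $m$ is its distance from the complement of $K$. Depth is a concave function on $K$. Put
$$Z(m)\triangleq\{v\mid m+v\in K,\ m-v\in K\}.$$
This set is convex and symmetric, and $m+Z(m)$ is the region introduced by Macbeath [12]. The following covering argument is due to Ewald, Larman and Rogers [5]; see also Bárány and Larman [1]. We include the form that we need.

**Lemma 4.2** *Let $K\subseteq5kB$ be compact and convex, and let $\delta>0$ and $\Lambda\ge1$. The union of the sets $m+\Lambda Z(m)$, over all $m\in K$ with depth in $[\delta,2\delta]$, has volume at most $C\Lambda^k\delta$.*

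PROOF. Among these points choose a maximal collection $m_1,m_2,\dots$ for which the sets $m_l+\frac12Z(m_l)$ are disjoint. It is finite, because each $Z(m_l)$ contains $\delta B$. By concavity of depth, every point of $m_l+Z(m_l)$ has depth at most $4\delta$. The points of $K$ with depth at most $4\delta$ have volume at most $4\delta$ times the surface area of $K$, and that area is at most the surface area of $5kB$. Therefore
$$\sum_l\operatorname{vol}Z(m_l)\le C\delta.$$

Let $m$ have depth in $[\delta,2\delta]$. By maximality there is a point $p=m+u/2=m_l+u'/2$ with $u\in Z(m)$ and $u'\in Z(m_l)$. For $v\in Z(m)$, convexity gives
$$p\pm\tfrac v2=\tfrac12(m+u)+\tfrac12(m\pm v)\in K,\qquad m_l\pm\tfrac v3=\tfrac23\big(p\pm\tfrac v2\big)+\tfrac13(m_l-u')\in K.$$
Thus $Z(m)\subseteq3Z(m_l)$, and $m-m_l=(u'-u)/2\in2Z(m_l)$. It follows that $m+\Lambda Z(m)\subseteq m_l+5\Lambda Z(m_l)$. Summing volumes over $l$ proves the lemma. □

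The next lemma says that if $k$ convex sets nearly cover a convex body, then few points lie on a line that runs for a long distance through the uncovered part.

**Lemma 4.3** *Let $D$ be compact and convex, let $L_1,\dots,L_k\subseteq D$ be convex, and put $G=D\setminus\bigcup_jL_j$. For $\eta\in(0,1]$, let $N$ be the set of $x\in D$ for which there exist $z'\ne x$ and $z\in[x,z']$ with*
$$[z,z']\subseteq G,\qquad |z-z'|\ge\eta|x-z'|.$$
*Then $\operatorname{vol}N\le C\eta^{-k}(\operatorname{vol}D)^{1-1/k}(\operatorname{vol}G)^{1/k}$.*

PROOF. The claim is trivial if $\operatorname{vol}G=\operatorname{vol}D$, so assume otherwise. The claim is invariant under invertible affine maps, so by John's theorem we may assume $B\subseteq D\subseteq kB$. Take $\theta\in(0,1]$ with $\theta^k\operatorname{vol}D>\operatorname{vol}G$, and put $\delta=2k\theta$.

For $u\in D$, the subset $u+\theta(D-u)$ of $D$ has larger volume than $G$, so it meets some $L_j$. Hence every point of $D$ is within distance $\delta$ of some $L_j$. For nonempty $L_j$, define
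$$K_j=\{u\mid\operatorname{dist}(u,L_j)\le2\delta\}\subseteq5kB.$$

Let $x\in N$, with $z,z'$ as in the statement. The convex sets $\{u\mid\operatorname{dist}(u,L_j)\le\delta\}$ cover $[z,z']$. One of them, with index $j$ say, contains a subsegment $[m-v,m+v]$ of length at least $|z-z'|/k$. The depth of $m$ in $K_j$ is at least $\delta$. It is at most $2\delta$, because $m\notin L_j$, so that $L_j$ lies on one side of a hyperplane through $m$.

The vector $x-m$ is parallel to $v$, and $|x-m|\le|x-z'|\le(2k/\eta)|v|$. Hence $x\in m+(2k/\eta)Z(m)$, where $Z$ is taken in $K_j$. Applying Lemma 4.2 to each $K_j$ gives
$$\operatorname{vol}N\le C\eta^{-k}\theta\le C\eta^{-k}\theta\operatorname{vol}D.$$
Now let $\theta$ decrease to $(\operatorname{vol}G/\operatorname{vol}D)^{1/k}$. □

**Lemma 4.4** *There is $\varepsilon_k>0$ with the following property. Let $h_1,\dots,h_k:B\to\mathbb R$ take finitely many values and have closed convex sublevel sets, and let $H=\sum_jh_j\ge0$. Suppose that for every $x\in\frac12B$ there is a unit vector $w$ such that each $h_j(x+\tau w)$ is nondecreasing in $\tau\in[0,\frac12]$, and $H(x+w/4)\ge\frac14$. Then the average of $H$ over $B$ is at least $\varepsilon_k$.*

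PROOF. Let $\varepsilon$ be the average of $H$. For $l\ge0$ put
$$s_l=\frac{2^l}4,\qquad\eta_l=\frac1{8(l+1)^2}.$$
For $x\in\frac12B$, the interval $[\frac14,\frac12]$ splits into the intervals of those $\tau$ for which $s_l\le H(x+\tau w)<2s_l$. Since $\sum_l\eta_l<\frac14$, for some $l$ the $l$-th interval is longer than $\eta_l$. Let $X_l$ be the set of points $x$ for which this happens at index $l$. The sets $X_l$ cover $\frac12B$.

Fix $l$ and write $s=s_l$ and $\eta=\eta_l$. Let $t$ range over the points of the grid $\frac s{2k}\mathbb Z^k$ with $s/2\le\sum_jt_j\le2s$. Define
$$D_t=\{u\in B\mid h_j(u)\le t_j+2s\ \ \forall j\},\qquad G_t=\{u\in D_t\mid h_j(u)>t_j\ \ \forall j\}.$$
The set $D_t$ is compact and convex, and $G_t$ is obtained from it by removing $k$ convex sets. Let $N_t$ be the corresponding set in Lemma 4.3.

We claim that $X_l\subseteq\bigcup_tN_t$. For $x\in X_l$, choose points $z$ and $z'=z+\eta w$ on its ray such that $s\le H<2s$ on $[z,z']$. Choose the grid point $t$ with $t_j<h_j(z)\le t_j+s/(2k)$ for all $j$. Then $s/2\le\sum_jt_j\le2s$. All the $h_j$ are nondecreasing along the ray, so
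$$h_j(z')-h_j(z)\le H(z')-H(z)\le s.$$
Consequently $[x,z']\subseteq D_t$ and $[z,z']\subseteq G_t$. Since $|x-z'|\le1$, we have $x\in N_t$.

The sets $D_t$ have bounded overlap. Indeed, if $u\in D_t$, the numbers $t_j+2s-h_j(u)$ are nonnegative, and their sum is at most $(2k+2)s$ because $H(u)\ge0$. This leaves at most $(2k+1)^2$ possible values for each $t_j$. Moreover, $H>s/2$ on every $G_t$. With Markov's inequality we obtain
$$\sum_t\operatorname{vol}D_t\le C,\qquad\sum_t\operatorname{vol}G_t\le C\operatorname{vol}\{H>s/2\}\le C\varepsilon/s.$$
Lemma 4.3 and Hölder's inequality now give $\operatorname{vol}X_l\le C\eta_l^{-k}(\varepsilon/s_l)^{1/k}$. Summing over $l$,
$$\operatorname{vol}\big(\tfrac12B\big)\le C\varepsilon^{1/k}\sum_{l\ge0}(l+1)^{2k}2^{-l/k}.$$
The series converges, so $\varepsilon$ is bounded below in terms of $k$ alone. □

We return to the theorem. After translating and scaling, the ball in Assumption 4.1 has center $0$ and radius $2$. It is contained in $\Omega$. Let $Y$ consist of an orthonormal basis of $E$ and its negatives, and put $H=\sum_{y\in Y}g_y$. Since the elements of $Y$ sum to zero,
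$$H(z)=\sum_{y\in Y}\big[g_y(z)-y^\top(\bar x-z)\big], \tag{3}$$
and every summand is nonnegative. By Lemma 4.1, $\int H\,d\nu\le2k\max_Y\Gamma$. Collecting terms by family, write $H=\sum_jh_j$, where $h_j$ is a nondecreasing function of $\iota_j$. Every nonempty sublevel set of $h_j$ is one of the sets $\mathcal P_j^i$.

The product of the unit balls of $E$ and $E^\perp$ lies in the ball of radius $2$ and fills at least a fraction $2^{-d}$ of it. By Fubini's theorem, this product has a slice $B'$ parallel to $E$, which is a $k$-dimensional unit ball, such that
$$\text{the average of }H\text{ over }B'\ \le\ \frac{2^{d+1}k}{\alpha}\max_Y\Gamma. \tag{4}$$

Let $x\in B'$ be within distance $\frac12$ of the center of $B'$. If $\iota_j(x)>1$, choose by strict separation a vector $a_j$ with $a_j^\top(z-x)<0$ for all $z\in\mathcal P_j^{\iota_j(x)-1}$. Otherwise put $a_j=0$. Since $\dim E=k$, some unit vector $w\in E$ is orthogonal to $a_1,\dots,a_{k-1}$. We choose its sign so that $a_k^\top w\ge0$.

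Then $\iota_j(x+\tau w)\ge\iota_j(x)$ for all $j$ and all $\tau\in[0,\frac12]$. A quasiconvex function on an interval that is minimal at the left endpoint is nondecreasing. Thus every $\iota_j$, and with it every $h_j$ and every $g_y$, is nondecreasing along this ray. At $z=x+\tau w$,
$$g_y(z)-y^\top(\bar x-z)\ge g_y(x)-y^\top(\bar x-z)\ge\tau\,y^\top w.$$
By (3), $H(x+\tau w)\ge\tau\sum_{y\in Y}\max(y^\top w,0)\ge\tau$. Lemma 4.4 therefore applies on $B'$, and (4) gives $\max_Y\Gamma\ge\alpha\varepsilon_k/(2^{d+1}k)$. Undoing the scaling and minimizing over $k\le d$ proves (i).

For (ii), let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the semi-axes of the ellipsoid that John's theorem provides inside $\hat{\mathcal P}$. Let $E$ be spanned by the directions of the $k$ shortest axes. Since $\bar x\in\hat{\mathcal P}$, every unit vector $y\in E$ has $\Gamma(y)\le2d\,\sigma_{d-k+1}$. By (i), $\sigma_{d-k+1}\ge c_d\alpha\rho/(2d)$. □

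A modeler may care only about certain Bellman backups and may tailor the sets to them. The next theorem gives the exact number of families that this requires.

**Theorem 4.2** *Let Assumption 4.1 hold, and let $Y\subseteq\mathbb R^d$ be a bounded set whose span $E$ has dimension $r\ge1$. Put $\kappa(Y)=r+1$ if the convex cone generated by $Y$ is all of $E$, and $\kappa(Y)=r$ otherwise. The infimum of $\sup_{y\in Y}\Gamma(y)$, over all $n$ and all valid $(k,n)$-descriptions, is zero if and only if $k\ge\kappa(Y)$.*

PROOF. We first prove sufficiency. Apply Lemma 2.1 to each vector of a basis of $E$, and to the negative of their sum. Every $y\in Y$ is a nonnegative combination of these $r+1$ vectors with uniformly bounded coefficients. Hence $r+1$ families give $\sup_Y\Gamma=O(1/n)$.

If the cone is not $E$, there is a unit vector $u_0\in E$ with $u_0^\top y\ge0$ on $Y$. Choose $u_1,\dots,u_r$ that sum to zero and generate $E\cap u_0^\perp$ as a cone. For $\theta\in(0,1]$, apply Lemma 2.1 to the $r$ vectors $u_j+\theta u_0$. Their sum is $r\theta u_0$, so $\Gamma(u_0)=O(1/(\theta n))$. Also
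$$\Gamma(u_j)\le\Gamma(u_j+\theta u_0)+\theta\,\Gamma(-u_0)=O(1/n+\theta).$$
Every $y\in Y$ is a nonnegative combination of $u_0,\dots,u_r$ with uniformly bounded coefficients. Taking $\theta=n^{-1/2}$ gives $\sup_Y\Gamma\to0$.

For necessity, suppose first that the cone is $E$. If $\sup_Y\Gamma\to0$ along a sequence of descriptions, then by sublinearity $\Gamma\to0$ uniformly on the unit sphere of $E$. If $k\le r$, we may pad with trivial families to reach $k=r$, and this contradicts Theorem 4.1(i).

In the remaining case, suppose that $k\le r-1$ families suffice. Choose linearly independent $y_1,\dots,y_r\in Y$, and add the family of Lemma 2.1 for $y_0=-\sum_jy_j$. Then at most $r$ families suffice for $\{y_0,\dots,y_r\}$. This set generates $E$ as a cone, which contradicts the first case. □

Taking $Y$ to be the unit sphere shows that $\hat{\mathcal P}$ can be shrunk to $\bar x$ exactly when $k\ge d+1$. Taking the unit sphere of a $(k-1)$-dimensional subspace shows that the dimension in Theorem 4.1(ii) is best possible. Taking the coordinate vectors shows that, at a state with $d$ actions whose rewards satisfy Assumption 4.1, evaluating all actions with vanishing error requires $d$ families.

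The gaps also lead to wrong decisions. Consider an undiscounted MDP with two actions at its initial state. The *safe* action pays a known amount $r_0$ and leads to no further reward. The *risky* action pays nothing and moves to one of $d+1$ states according to a vector $p$. State $l$ pays $v_l$, and the process ends. The true distribution of $p$ is uniform on the probability simplex $\Omega$, with mean $\bar p$. The *loss* of a strategy is the optimal expected reward under this distribution minus the strategy's own.

**Corollary 4.1** *For every valid $(k,n)$-description of $p$, there are $v\in\{0,1\}^{d+1}$ and $r_0\in[0,1]$ for which the distributionally robust strategy has loss at least*
$$\tfrac15\,(e\,n^{k-1})^{-1/d}.$$
*If $k\le d$, this loss is also at least a positive constant depending only on $d$. Conversely, some valid $(d+1,n)$-description has loss at most $d/n$ for all such $v$ and $r_0$.*

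PROOF. Put
$$g=\max_{v\in\{0,1\}^{d+1}}\Gamma(v)=\max_{p\in\hat{\mathcal P}}\tfrac12\|p-\bar p\|_1.$$
Splitting $p-\bar p$ into positive and negative parts shows that $\hat{\mathcal P}-\bar p\subseteq g(\Omega-\Omega)$. The inequality of Rogers and Shephard [17] states that $\operatorname{vol}(\Omega-\Omega)\le\binom{2d}d\operatorname{vol}\Omega$. Hence $\nu(\hat{\mathcal P})\le(4g)^d$, and Theorem 3.1 gives $g\ge\frac14(en^{k-1})^{-1/d}$. If $k\le d$, Theorem 4.1(ii) bounds $g$ below in terms of $d$ alone.

Choose $v$ attaining $g$, and set $r_0=v^\top\bar p-4g/5$. The worst-case value of the risky action is $v^\top\bar p-g$, which is nonnegative and less than $r_0$. The distributionally robust strategy therefore takes the safe action with probability one, and it loses $4g/5$.

For the converse, apply Lemma 2.1 to each coordinate of $p$. Since $\Gamma(\mathbf 1)=0$, subadditivity gives $g\le d/n$. The worst-case value of every strategy lies between its true value minus $g$ and its true value, so the loss is at most $g$. □

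With a single family, the loss in this example is at least $e^{-1/d}/5$ for every number of layers, although the total reward lies in $[0,1]$.

**5. An example: two families in every dimension.** One might expect Theorem 4.1 to extend to every distribution with a density. This section shows that it does not.

**Theorem 5.1** *Let $\nu$ be uniform on a $d$-dimensional simplex $\Omega$, and let $\varepsilon\in(0,1)$. There is a compact set $F\subseteq\Omega$ with $\nu(F)\ge1-\varepsilon$ such that $\nu_F\triangleq\nu(\,\cdot\mid F)$ has the following property. For every $\delta>0$ there are an $n$ and a $(2,n)$-description, valid for $\nu_F$, under which every admissible distribution can be coupled with $\nu_F$ so that the two points are almost surely within distance $\delta$. In particular, the mean set lies within distance $\delta$ of the mean of $\nu_F$.*

PROOF. We move a hyperplane across $\Omega$ so that it crosses most of the mass exactly once, and meets that mass in only one small region at a time. The convex hulls of the mass already crossed form one family, and the convex hulls of the remaining mass form the other. The motion is built by repeatedly replacing a straight movement with a fine zigzag, an idea familiar from constructions of Nikodym-type sets (Nikodym [13], Falconer [6]).

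A *sweep* consists of affine functions $\ell_0,\dots,\ell_N$ and Borel sets $A_1,\dots,A_N\subseteq\Omega$, called *blocks*, such that on $A_i$
$$\ell_j>0\ \text{ for }j<i,\qquad\ell_j<0\ \text{ for }j\ge i.$$
Blocks may be empty. The *velocity* of $A_i$ is the affine function $\ell_{i-1}-\ell_i$. Put
$$P^i=\operatorname{conv}(A_1\cup\dots\cup A_i),\qquad Q^i=\operatorname{conv}(A_i\cup\dots\cup A_N),$$
and call $P^i\cap Q^i\supseteq A_i$ the *lens* of $A_i$. Replacing blocks by subsets gives another sweep, with lenses no larger.

**Lemma 5.1** *Let $\nu'$ be a distribution on the union of the blocks of a sweep with compact blocks. Use $(P^i)$ and $(Q^i)$, each completed by $\Omega$, as two nested families, with their $\nu'$-probabilities as levels. Then the lenses are disjoint, and every admissible distribution gives the lens of $A_i$ mass exactly $\nu'(A_i)$.*

PROOF. For $i<j$, the function $\ell_i$ is negative on $P^i$ and positive on $Q^j$, so the lenses are disjoint. An admissible $\mu$ satisfies
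$$\mu(P^i\cap Q^i)\ge\mu(P^i)+\mu(Q^i)-1\ge\nu'(A_i).$$
The right-hand sides sum to one, which forces equality. □

It remains to build sweeps with small lenses. For a $d$-simplex $\Delta$, let $\beta^\Delta_0,\dots,\beta^\Delta_d$ be its barycentric coordinates, regarded as affine functions on $\mathbb R^d$. An affine function that is positive on $\Delta$ is a combination of these coordinates with positive coefficients.

**Lemma 5.2** *Consider a sweep with compact blocks. Suppose that each nonempty block $A$ lies in a $d$-simplex $\Delta\subseteq\Omega$, depending on $A$, on which its velocity $v=\sum_bc_b\beta_b^\Delta$ is positive. For every $\delta>0$ there is a random sweep in which each nonempty block is a subset, called a* child*, of an old block and has a* type *$b\in\{0,\dots,d\}$, such that:*

*(i) the velocity of a child of $A$ of type $b$ is a positive multiple of $\beta_b^\Delta$;*

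*(ii) each $x\in A$ belongs to a child of type $b$ with probability $c_b\beta_b^\Delta(x)/v(x)$;*

*(iii) the lens of each child of $A$ lies within distance $\delta$ of $\Delta$.*

PROOF. By compactness there is $\zeta>0$ such that every $|\ell_j|$ is at least $\zeta$ on every block. Let $V$ bound $\sum_b|c_b\beta_b^\Delta|$ on $\Omega$, for all nonempty blocks. Let $J$ be a large integer and $\xi$ a uniform random number in $(0,1)$. Put $\tau_q=(q+\xi)/J$ for $q=0,\dots,J-1$.

For a nonempty block $A=A_i$, insert between $\ell_{i-1}$ and $\ell_i$ the functions
$$\ell_{i-1}-\tau_qv-\frac1J\sum_{a<b}c_a\beta_a^\Delta,\qquad q=0,\dots,J-2,\quad b=0,\dots,d,$$
in lexicographic order of $(q,b)$, followed by $\ell_{i-1}-\tau_{J-1}v$. The resulting sequence from $\ell_{i-1}$ to $\ell_i$ is pointwise nonincreasing on $\Delta$. For consecutive members $\ell',\ell''$, take $A\cap\{\ell'>0>\ell''\}$ as a new block.

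On $\Omega$, each inserted function is within $V/J$ of a convex combination of $\ell_{i-1}$ and $\ell_i$. For $J\ge2V/\zeta$, it is therefore at most $-\zeta/2$ on earlier old blocks and at least $\zeta/2$ on later ones. Together with monotonicity on $\Delta$, this shows that we have a sweep.

The function $\tau(x)=\ell_{i-1}(x)/v(x)$ maps $A$ to a compact subset of $(0,1)$. For large $J$ its values lie in $(1/J,1-1/J)$, so the first and last new blocks taken from $A$ are empty. Every other one has velocity $c_b\beta_b^\Delta/J$ for some $b$, which we call its type. This proves (i).

Fix $x\in A$, and let $q$ satisfy $\tau_q\le\tau(x)<\tau_{q+1}$. The number
$$J\big(\ell_{i-1}(x)-\tau_qv(x)\big)=J\big(\tau(x)-\tau_q\big)\,v(x)$$
is uniformly distributed on $[0,v(x))$. The point $x$ belongs to a child of type $b$ exactly when this number lies strictly between $\sum_{a<b}c_a\beta_a^\Delta(x)$ and $\sum_{a\le b}c_a\beta_a^\Delta(x)$. This proves (ii).

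Finally, let $z$ be in the lens of the child between $\ell'$ and $\ell''$. Then $\ell'(z)>0$. We can also write $z=\theta p+(1-\theta)u$ with $\theta\in[0,1]$, where $p$ is in the convex hull of the earlier old blocks, and $u\in\Delta$ is in the convex hull of the children of $A$ up to the present one. If the earlier blocks are all empty, take $\theta=0$. We have $\ell'(p)\le-\zeta/2$ and $\ell'(u)\le\ell''(u)+V/J\le V/J$. Hence $\theta\le2V/(\zeta J)$, and $|z-u|\le\theta\operatorname{diam}\Omega\le\delta$ for large $J$. □

Choose an integer $t_0\ge d(d+1)/\varepsilon$ and put $\eta_t=1/(t+t_0)$. Start with $\ell_0=1$, $\ell_1=-1$ and the single block $\Omega$, whose simplex is $\Omega$. Round $t=1,2,\dots$ consists of three operations.

1. *Split.* Apply Lemma 5.2 with $\delta=1/t$ and a fresh random number.
2. *Close.* Replace each child $A\cap\{\ell'>0>\ell''\}$ by the compact set $A\cap\{\ell'\ge1/L,\ \ell''\le-1/L\}$. Here $L$ is the least positive integer for which the total $\nu$-mass removed is at most $\varepsilon2^{-t-1}$.
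3. *Trim.* If a child has type $b$ and its parent has simplex $\Delta$, assign it the simplex $\Delta'=\Delta\cap\{\beta_b^\Delta\ge\eta_t\}$, and intersect it with $\Delta'$.

By Lemma 5.2(i), the velocity of the child is positive on $\Delta'$, so the next round is well defined. The simplex $\Delta'$ is a copy of $\Delta$ scaled by $1-\eta_t$. Since $\prod_t(1-\eta_t)=0$, Lemma 5.2(iii) shows that the largest diameter of a lens of a nonempty block tends to zero.

We next bound the expected mass removed. By Lemma 5.2(ii), splitting almost surely removes none. Closing removes at most $\varepsilon/2$ in total.

For trimming, consider a sequence of types $\mathbf b=(b_1,\dots,b_t)$. It determines the successive simplices, and the successive velocities up to positive factors. It therefore determines the probabilities in Lemma 5.2(ii). Let $\Delta$ be the simplex used in the $t$-th split. Let $f_{\mathbf b}(x)$ be the product of these $t$ probabilities for $x\in\Delta$, and zero elsewhere. Closing only discards points, so $f_{\mathbf b}(x)$ bounds the probability that $x$ is present after the $t$-th split with type sequence $\mathbf b$. Also $\sum_{\mathbf b}f_{\mathbf b}\le1$.

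We claim that $f_{\mathbf b}$ is a constant multiple of $\beta_{b_t}^\Delta\mathbf 1_\Delta$. This holds for $t=1$, since the initial velocity is constant. If it holds in round $t$, then on $\Delta'$ the function $f_{\mathbf b}$ is proportional to the velocity $v$. Multiplying it by $c_b\beta_b^{\Delta'}/v$ proves the claim for round $t+1$.

Under the probability density proportional to $\beta_b^\Delta\mathbf 1_\Delta$, the coordinate $\beta_b^\Delta$ has density $d(d+1)u(1-u)^{d-1}$ on $[0,1]$. It is less than $\eta_t$ with probability at most $d(d+1)\eta_t^2/2$. The expected mass removed by all the trimmings is therefore at most
$$\frac{d(d+1)}2\sum_{t\ge1}\eta_t^2\le\frac{d(d+1)}{2t_0}\le\frac\varepsilon2.$$

Some realization thus removes mass at most $\varepsilon$. Fix it, and let $F$ be the intersection over $t$ of the unions of the blocks after round $t$. Then $F$ is compact and $\nu(F)\ge1-\varepsilon$. Given $\delta$, choose a round in which all lenses of nonempty blocks have diameter at most $\delta$, and apply Lemma 5.1 to $\nu_F$. Every admissible distribution gives each lens the same mass as $\nu_F$ does. Coupling the two distributions within each lens proves the theorem. □

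One family does not suffice for $\nu_F$. Validity for $\nu_F$ implies $\nu(\mathcal P_1^i)\ge(1-\varepsilon)\lambda_1^i$, so (1) and (2) give $\nu(\hat{\mathcal P})\ge(1-\varepsilon)/e$, as in Theorem 3.1. Discarding mass at most $\varepsilon$ has therefore lowered the required number of families from exactly $d+1$ to exactly two.

**6. Concluding remarks.** Layers and families are different resources. When the density is bounded away from zero on a ball, the number of families limits how many directions of uncertainty can be removed, and no number of layers compensates for a missing family. For log-concave densities, a single family always behaves like a confidence region of level at least $1/e$.

Our lower bounds concern descriptions that use only lower bounds on the probabilities of convex sets. They do not apply to the moment conditions of [19, 21, 3], which can constrain the mean directly, and they give a quantitative reason to use such conditions. In Corollary 4.1 the rewards are chosen after the description. Theorem 4.2 covers the case in which the backups to be evaluated are known beforehand.

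The constant $c_d$ from our proof is very small, so in high dimension Theorem 3.1 gives the better numerical bound unless $n$ is enormous. We do not know the true order of $c_d$, nor the least number of layers needed in Theorem 5.1.
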